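# A proximal gradient method with objective-wise Bregman distances and the optimal gradient complexity of convex multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known convergence rates of multi-objective Bregman proximal gradient methods use one reference function for all objectives. We study convex composite problems in which the differentiable part of the $i$th objective is $L_i$-smooth and $\mu_i$-strongly convex ($\mu_i\ge0$) relative to its own reference function. The reference functions may be unrelated. In this setting the direct extension of the known method has no uniform convergence rate, even for two objectives in the plane.

We propose a randomized method that renews the model of one objective per iteration, chosen from the multipliers of the subproblem. Let $K_i(\varepsilon)$ be the classical iteration bound for minimizing the $i$th objective alone. With known constants and exactly solved subproblems, the method comes within $\varepsilon$ of the largest common decrease of all objectives after at most $\sum_i(K_i(\varepsilon)+1)$ gradient evaluations in expectation. Conversely, if the dimension is unrestricted and all $K_i(\varepsilon)>1$, every randomized method needs $\sum_i(K_i(\varepsilon)-1)$ evaluations in the worst case, already for entropy reference functions. The complexity is therefore additive, up to one evaluation per objective. We also give a backtracking version.

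**Keywords:** multi-objective, Bregman distance, relative smoothness, incremental method, oracle complexity.

## 1 Introduction

The subject of this paper is the multi-objective problem

$$\min\ F(x)=(F_1(x),\dots,F_m(x))^\top\quad\text{s.t.}\quad x\in C,\tag{1}$$

where $C\subseteq\mathbf R^n$ is closed and convex and $F_i=f_i+g_i$. Both terms are convex. The function $g_i$ is known and may be nonsmooth, while $f_i$ is available only through its values and gradients.

Descent methods for (1), such as steepest descent [2] and the proximal gradient method [3, 4], look for a weakly Pareto optimal point that improves on the starting point in every objective. K. Chen, Fukuda and Yamashita [1] put a Bregman distance into the proximal gradient subproblem. Their aim was to replace Lipschitz continuity of the gradients by relative smoothness [5, 6]. Their linear rate still asks the reference function to have a Lipschitz gradient. J. Chen, Tang and Yang [7] obtained a linear rate without this condition for differentiable problems.

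Both works use a single reference function, which has two drawbacks. First, if all $f_i$ are smooth and strongly convex relative to one function, then their curvatures are comparable everywhere. This already excludes an entropy paired with a quadratic. Second, every gradient is evaluated as often as the worst constants require. Objective-wise constants are treated in [8, 9], but under Euclidean assumptions. Vector-valued Bregman distances appear in the proximal point method of [10].

We let each objective have its own reference function $\omega_i$, with Bregman distance $B_i$ and constants $0\le\mu_i<L_i$, and we determine the cost of solving (1). Suppose that $L_iB_i(x^*,x^0)\le R_i$ at a solution $x^*$. For a single objective with these constants, the bound of Lu, Freund and Nesterov [6] reaches $\varepsilon$ after

$$K_i(\varepsilon):=\begin{cases}\dfrac{\log\big(1+\mu_iR_i/(L_i\varepsilon)\big)}{\log\big(L_i/(L_i-\mu_i)\big)},&\mu_i>0,\\[2mm] R_i/\varepsilon,&\mu_i=0\end{cases}\tag{2}$$

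iterations. Let one evaluation of $(f_i,\nabla f_i)$ cost $c_i>0$. Let $\mathcal C(\varepsilon)$ be the smallest worst-case expected cost of coming within $\varepsilon$ of the largest common decrease of all objectives. Our main result (Corollary 5.1) states that, if all $K_i(\varepsilon)>1$,

$$\sum_{i=1}^mc_i\big(K_i(\varepsilon)-1\big)\ \le\ \mathcal C(\varepsilon)\ \le\ \sum_{i=1}^mc_i\big(K_i(\varepsilon)+1\big).\tag{3}$$

Thus a compromise between $m$ conflicting objectives with unrelated geometries costs the same as $m$ separate minimizations. Not even a constant factor is lost. The upper bound holds for every convex increasing scalarization.

As usual in oracle complexity, (3) does not charge for subproblems involving only the known functions $g_i$ and $\omega_i$. Cost is counted up to the first successful iterate. The worst case is over all dimensions and reference functions, so particular geometries, such as the Euclidean one, may allow faster methods.

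Our method keeps one upper model per function and renews one model at a time. This idea comes from the MISO and Finito methods for finite sums [11, 12]. The closest method is that of Latafat et al. [13], which allows one reference function per summand. It treats sums with fixed sampling probabilities, and its linear rate depends on Euclidean constants. The new ingredient here is the sampling rule: an objective is drawn in proportion to its current multiplier divided by a weight that records its past draws. Linearizing inside a monotone outer function is also used in [14]. Separate evaluation counts for different terms appear in gradient sliding [15], and prescribed alternation between objectives appears in [16].

For one convex objective, lower bounds of order $1/k$ were proved by Dragomir et al. [17] with an adversarial reference function. Aguirre and Ostrovskii [18] proved one for the entropy and deterministic methods, up to a logarithmic factor. For (3) we need a bound with the exact constant that covers $\mu_i>0$ and randomized methods. We use the standard device of revealing one hidden symbol per query [19, 20], with a different hard function.

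Section 2 collects the assumptions. Section 3 shows that the direct extension of [1] fails and presents the method. Sections 4 and 5 prove the upper and lower bounds.

## 2 Preliminaries

Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones.

**Definition 2.1 (Bregman distance).** If a convex function $\omega_i$ is differentiable at $z$, we write
$$B_i(x,z):=\omega_i(x)-\omega_i(z)-\langle\nabla\omega_i(z),x-z\rangle .$$

The following assumption is in force throughout.

**Assumption 2.1.** *The set $C$ is closed and convex, $x^0\in C$, and for every $i$:*

- *$\omega_i:\mathbf R^n\to(-\infty,\infty]$ is proper, closed and convex, and differentiable on $\Omega_i:=\operatorname{dom}\partial\omega_i$. Moreover, $C\subseteq\operatorname{dom}\omega_i$ and $x^0\in\Omega_i$.*
- *$f_i$ and $g_i$ are finite and lower semicontinuous on $C$, $g_i$ is convex, and $f_i$ is differentiable at the points of $C\cap\Omega_i$.*
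- *$f_i-\mu_i\omega_i$ and $L_i\omega_i-f_i$ are convex on $C$, where $0\le\mu_i<L_i$.*

*In addition, either $C$ is bounded or every $\omega_i$ is strongly convex on $C$.*

The third item expresses relative strong convexity and relative smoothness [6].

**Example 2.1.** On the unit simplex with $n\ge2$, let $f_1(x)=\sum_jx_j\log x_j$ and $f_2(x)=\|x\|^2$. Assumption 2.1 holds with $\omega_i=f_i$, $\mu_i=1$, any $L_i>1$ and any positive $x^0$. A common reference function with constants $0<\mu\le L$ would make $(L/\mu)f_2-f_1$ convex, which is false near the boundary.

A point $x\in C$ is *weakly Pareto optimal* if no $y\in C$ satisfies $F(y)<F(x)$. These points are the zeros of the merit function used in [1, 4],
$$u_0(x):=\sup_{y\in C}\min_i\{F_i(x)-F_i(y)\}.$$
The number $u_0(x^0)$ is the largest decrease available to all objectives at once.

**Definition 2.2.** A point $x\in C$ is an *$\varepsilon$-solution* if $F_i(x)\le F_i(x^0)-u_0(x^0)+\varepsilon$ for all $i$.

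A *scalarization* is a convex nondecreasing function $Q:\mathbf R^m\to\mathbf R$ such that $u<u'$ implies $Q(u)<Q(u')$. Its subgradients are nonnegative and nonzero. Weighted sums and Chebyshev scalarizations are examples. Our main example is
$$Q_0(u):=\max_i\{u_i-F_i(x^0)\},\qquad \Phi:=Q_0\circ F,\qquad \Phi^*:=\inf_C\Phi=-u_0(x^0).$$
Thus $x$ is an $\varepsilon$-solution exactly when $\Phi(x)\le\Phi^*+\varepsilon$.

**Lemma 2.1.** *For all $x\in C$, we have $u_0(x)\le\Phi(x)-\Phi^*$.*

*Proof.* Given $y\in C$, let $i$ attain the maximum in $\Phi(y)$. Then $F_i(x)-F_i(y)\le\Phi(x)-\Phi(y)\le\Phi(x)-\Phi^*$. □

**Assumption 2.2.** *The function $\Phi$ has a minimizer $x^*$ on $C$, and $L_iB_i(x^*,x^0)\le R_i$ for all $i$, where $R_i>0$.*

Put $R:=\sum_iR_i$ and $\rho_i:=L_i/(L_i-\mu_i)$. For $t\ge0$, define
$$S_i(t):=\frac{L_i}{\mu_i}(\rho_i^t-1)\quad\text{if }\mu_i>0,\qquad S_i(t):=t\quad\text{if }\mu_i=0 .$$
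The function $S_i$ is convex and increasing. For integers $N\ge0$ and for $\varepsilon>0$,

$$S_i(N)=\sum_{j=1}^N\rho_i^j,\qquad S_i(K_i(\varepsilon))=R_i/\varepsilon.\tag{4}$$

## 3 The multi-objective proximal gradient method with objective-wise Bregman distances

The direct extension of the method in [1] is

$$x^{k+1}=\operatorname*{argmin}_{x\in C}\max_i\big\{\langle\nabla f_i(x^k),x-x^k\rangle+g_i(x)-g_i(x^k)+L_iB_i(x,x^k)\big\}.\tag{5}$$

The usual proof does not apply to (5), because the multipliers that combine the distances $B_i$ change at each iteration. In fact, no rate in terms of $\mu_i,L_i,R_i$ holds.

**Proposition 3.1.** *There is a constant $\bar R$ with the following property. For every $N$, some problem with $m=n=2$, $\mu_i=1/2$, $L_i=1$ and $R_i=\bar R$ satisfies Assumptions 2.1 and 2.2, and the iterates (5) have $u_0(x^k)>1/2$ for all $k\le N$.*

*Proof.* We may take $N$ even. Fix $p_0,q_0\in C^2(\mathbf R)$ and $\Gamma>0$ such that $p_0>0$, $|p_0''|+|q_0''|\le\Gamma$, and
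$$p_0(s)=s^2,\qquad q_0(s)=s^2\cos(\pi\log_2s)\qquad\text{for }s\ge1.$$
Let $p(s)=4^{-N}p_0(2^Ns)$ and $q(s)=4^{-N}q_0(2^Ns)$. These functions satisfy the same bound, and the same formulas for $s\ge2^{-N}$. Take $C=[0,1]^2$, $x^0=(1,0)$, $g_i=0$ and
$$\omega_i(s,t)=\Gamma s^2+\sqrt{p(s)^2+\big(t+(-1)^iq(s)\big)^2},\qquad f_i(s,t)=\frac12\omega_i(s,t)-\frac{3t}{2\sqrt2}.$$

The square root is the maximum of $ap(s)+b(t+(-1)^iq(s))$ over $a^2+b^2\le1$. Hence $\omega_i-\Gamma s^2/2$ is convex. Since $\omega_i$ is also strictly convex in $t$, it is strictly convex. On $[0,1]$ we have $|p|,|q|\le3+\Gamma$, so $B_i(\cdot,x^0)$ is bounded on $C$ independently of $N$.

For $k\le N$, put $y^k=(2^{-k},0)$. Then
$$\omega_i(y^k)=(\Gamma+\sqrt2)4^{-k},\qquad \nabla\omega_i(y^k)=\Big(2(\Gamma+\sqrt2)2^{-k},\ \frac{(-1)^{i+k}}{\sqrt2}\Big).$$
Suppose that $x^k=y^k$ with $k<N$, and let $i+k$ be odd. Then
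$$\nabla f_i(y^k)+\nabla\omega_i(y^{k+1})-\nabla\omega_i(y^k)=0,$$
so $y^{k+1}$ is the unique minimizer of the $i$th term in (5). The two terms are equal at $y^{k+1}$, because the step is in the $s$ direction. Hence $x^{k+1}=y^{k+1}$.

Finally, moving from $y^k$ to $(2^{-k},1)$ increases each $\omega_i$ by at most 1. Therefore $u_0(y^k)\ge 3/(2\sqrt2)-1/2>1/2$. □

We now give each objective its own base point $z_i\in C\cap\Omega_i$ and a constant $\ell_i>\mu_i$. Its model is
$$U_i(x):=f_i(z_i)+\langle\nabla f_i(z_i),x-z_i\rangle+g_i(x)+\ell_iB_i(x,z_i).$$
By Assumption 2.1, for all $x\in C$,

$$U_i(x)\le F_i(x)+(\ell_i-\mu_i)B_i(x,z_i),\qquad\text{and}\qquad F_i(x)\le U_i(x)\ \text{ if }\ell_i\ge L_i.\tag{6}$$

For a scalarization $Q$ and $U=(U_1,\dots,U_m)^\top$, the subproblem is

$$\min_{x\in C}\ Q(U(x)).\tag{7}$$

When $Q=Q_0$, it has the same form as (5).

**Lemma 3.1.** *Problem (7) has a solution. For each solution $x^+$ there is a multiplier $\lambda\in\partial Q(U(x^+))$ such that $x^+$ minimizes $\lambda^\top U$ on $C$. For any such $\lambda$, we have $x^+\in\Omega_i$ whenever $\lambda_i>0$, and*

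$$\sum_{i:\lambda_i>0}\lambda_i\ell_iB_i(y,x^+)\le\lambda^\top\big(U(y)-U(x^+)\big)\quad\text{for all }y\in C.\tag{8}$$

*Proof.* The function $Q\circ U$ is lower semicontinuous on $C$. If $C$ is unbounded, it is bounded below by the strongly convex function $Q(0)+\bar\lambda^\top U$, where $\bar\lambda\in\partial Q(0)$. So a solution exists in both cases.

The vector $U(x^+)$ minimizes the finite convex function $Q$ on the convex set $U(C)+\mathbf R^m_+$. The optimality condition for this problem gives $\lambda$.

On $C$, write $\lambda^\top U=G+\sum_{i:\lambda_i>0}\lambda_i\ell_i\omega_i$, where $G$ is convex with domain $C$. Every $\omega_i$ is continuous at $x^0\in C$. The sum rule for subdifferentials therefore gives
$$0\in\partial G(x^+)+\sum_{i:\lambda_i>0}\lambda_i\ell_i\,\partial\omega_i(x^+).$$
Hence $x^+\in\Omega_i$ for these $i$, and the subgradient inequality for $G$ is (8). □

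Inequality (8) is the usual three-point inequality [21] for the function $\sum_i\lambda_i\ell_i\omega_i$. Ties in the choice of $x^+$ and $\lambda$ are broken by a fixed rule.

### 3.1 Constant stepsize

**Algorithm 3.1.** *Objective-wise Bregman proximal gradient method with constant stepsize*

*Step 1.* Choose weights $w_i^0>0$. For all $i$, set $w_i:=w_i^0$, $\ell_i:=L_i$, $z_i:=x^0$, and evaluate $(f_i,\nabla f_i)$ at $x^0$. Set $k:=1$.

*Step 2.* Compute a solution $x^k$ of (7), its value $v_k$ and a multiplier $\lambda$.

*Step 3.* Let $w_i^+:=w_i\ell_i/(\ell_i-\mu_i)$. Draw $i_k=i$ with probability proportional to $\lambda_i/w_i^+$.

*Step 4.* For $i=i_k$ only, set $z_i:=x^k$ and $w_i:=w_i^+$, and evaluate $(f_i,\nabla f_i)$ at $x^k$. Set $k:=k+1$ and go to Step 2.

Step 4 is well defined by Lemma 3.1. It replaces $U_{i_k}(x^k)$ by $F_{i_k}(x^k)$, which is no larger. Together with (6), this gives

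$$Q(F(x^k))\le v_k,\qquad v_{k+1}\le v_k\le Q(F(x^0)).\tag{9}$$

In particular, for $Q=Q_0$ every iterate satisfies $F(x^k)\le F(x^0)$.

### 3.2 Backtracking procedure

If the $L_i$ are unknown, we test the models with function values, as in [1]. This version needs the values of all objectives at each trial point, but still only one gradient per iteration.

**Algorithm 3.2.** *Objective-wise Bregman proximal gradient method with backtracking*

Run Algorithm 3.1 from estimates $\ell_i:=\ell_i^0\in(\mu_i,L_i]$, with the following step inserted after Step 2.

*Step 2′.* If $F_i(x^k)>U_i(x^k)$ for some $i$, then for one such $i$ set $\ell_i:=2\ell_i$, $z_i:=x^0$ and $w_i:=w_i^0$, and return to Step 2.

By (6), such a reset occurs only when $\ell_i<L_i$. Hence $\ell_i$ stays in the finite set $\mathcal L_i:=\{2^j\ell_i^0:\ j\ge0,\ 2^j\ell_i^0<2L_i\}$. For Algorithm 3.1, put $\mathcal L_i:=\{L_i\}$. In both cases the accepted iterates satisfy $Q(F(x^k))\le v_k$, and

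$$\sum_{\ell\in\mathcal L_i}\ell\le\alpha L_i,\qquad\text{where}\quad\alpha:=\begin{cases}1,&\text{constant stepsize},\\4,&\text{backtracking}.\end{cases}\tag{10}$$

## 4 Convergence analysis

Let $W_k$ be the weight $w_{i_k}^+$ assigned at iteration $k$. For a fixed $y\in C$, define
$$P:=\sum_{i=1}^mw_i\ell_iB_i(y,z_i)\ge0.$$
This potential contains no multipliers. The sampling rule makes its expected change a combination with exactly the coefficients $\lambda_i$ that (8) requires.

**Lemma 4.1.** *Let $P$ and $P^+$ be the values of the potential before and after Steps 3 and 4 of iteration $k$. Let $\mathbf E_k$ denote the expectation over $i_k$ given the past. If $e\in\mathbf R^m$ is determined before the draw and $Q(F(y)+e)\le v_k$, then*
$$\mathbf E_k\big[P^++W_ke_{i_k}\big]\le P.$$

*Proof.* Let $Z=\sum_i\lambda_i/w_i^+>0$. Index $i$ is drawn with probability $\lambda_i/(Zw_i^+)$, and $w_i\ell_i=w_i^+(\ell_i-\mu_i)$. Therefore
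$$\begin{aligned}
Z\,\mathbf E_k\big[P^+-P+W_ke_{i_k}\big]
&=\sum_{i:\lambda_i>0}\lambda_i\big[\ell_iB_i(y,x^k)-(\ell_i-\mu_i)B_i(y,z_i)+e_i\big]\\
&\le\sum_i\lambda_i\big[U_i(y)-U_i(x^k)-(\ell_i-\mu_i)B_i(y,z_i)+e_i\big]\\
&\le\lambda^\top\big(F(y)+e-U(x^k)\big)\\
&\le Q(F(y)+e)-v_k\le0.
\end{aligned}$$
The first three inequalities follow from (8), from (6) and from $\lambda\in\partial Q(U(x^k))$, respectively. □

### 4.1 Convergence to weakly Pareto optimal points

In this subsection and the next, Assumption 2.2 holds, $Q=Q_0$, and $w_i^0=1$ for all $i$. This choice requires neither the $R_i$ nor a target accuracy.

**Lemma 4.2.** *For Algorithms 3.1 and 3.2,*
$$\mathbf E\sum_{k=1}^\infty W_k(v_k-\Phi^*)\le\alpha R.$$

*Proof.* Take $y=x^*$ and define
$$\tilde P:=P+\sum_i\ \sum_{\ell\in\mathcal L_i,\ \ell>\ell_i}\ell\,B_i(x^*,x^0).$$
Initially $\tilde P\le\alpha R$, by (10). A reset replaces the nonnegative $i$th term of $P$ by $2\ell_iB_i(x^*,x^0)$ and removes this same amount from the double sum. So resets do not increase $\tilde P$.

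In Steps 3 and 4 the double sum is unchanged, and Lemma 4.1 applies with $e=(v_k-\Phi^*)\mathbf 1\ge0$. Summing over $k$ and using $\tilde P\ge0$ proves the claim. □

**Theorem 4.1.** *For Algorithms 3.1 and 3.2, almost surely $\Phi(x^k)\to\Phi^*$ and $u_0(x^k)\to0$, and every accumulation point of $\{x^k\}$ is weakly Pareto optimal.*

*Proof.* Since $W_k\ge1$, Lemma 4.2 shows that $v_k\to\Phi^*$ almost surely. Also, $\Phi^*\le\Phi(x^k)\le v_k$. By lower semicontinuity, every accumulation point minimizes $\Phi$. Lemma 2.1 gives the remaining assertions. □

The theorem includes accumulation points on the boundary of $\operatorname{dom}\omega_i$.

### 4.2 Convergence rate analysis

Let $\hat x^k$ be an iterate with the smallest value $v_j$ among $j\le k$. For Algorithm 3.1 we can take $\hat x^k=x^k$.

**Theorem 4.2.** *For Algorithms 3.1 and 3.2, the following assertions hold.*

*(a) In the convex case,*
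$$\mathbf E\,u_0(\hat x^k)\le\mathbf E\,\Phi(\hat x^k)-\Phi^*\le\frac{\alpha R}k.$$

*(b) If all $\mu_i>0$ and $\kappa:=\sum_iL_i/\mu_i$, the last bound can be replaced by $\alpha Re^{-k/(\alpha\kappa)}$. If, in addition, every $\omega_i$ is $\sigma$-strongly convex on $C$, then*
$$\mathbf E\|\hat x^k-x^*\|^2\le\frac{2\alpha R}{\sigma\min_i\mu_i}\,e^{-k/(\alpha\kappa)}.$$

*Proof.* By Lemma 4.2,
$$\mathbf E\Big[\big(\Phi(\hat x^k)-\Phi^*\big)\sum_{j\le k}W_j\Big]\le\alpha R.$$
Since $W_j\ge1$, this and Lemma 2.1 give (a).

For (b), let $N_{i,\ell}$ count the first $k$ draws that select $i$ while $\ell_i=\ell$. These counts sum to $k$. By (10), the numbers $\ell/\mu_i$ with $\ell\in\mathcal L_i$ sum to at most $\alpha\kappa$. Hence $N_{i,\ell}\,\mu_i/\ell\ge k/(\alpha\kappa)$ for some pair $(i,\ell)$. The last of the corresponding draws has weight
$$(1-\mu_i/\ell)^{-N_{i,\ell}}\ge e^{k/(\alpha\kappa)},$$
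which proves the first claim. The second holds because $\Phi$ is $(\sigma\min_i\mu_i)$-strongly convex on $C$. □

No $\nabla\omega_i$ has to be Lipschitz continuous here, and each iteration uses a single gradient.

### 4.3 The number of evaluations

With suitable initial weights, the method matches the single-objective bounds (2), including their constants. The next theorem allows any scalarization, any comparison point and a separate tolerance for each objective.

**Theorem 4.3.** *Let $Q$ be a scalarization, and let $y\in C$ satisfy $L_iB_i(y,x^0)\le R_i$ for all $i$. Given costs $c_i>0$ and tolerances $e=(\varepsilon_1,\dots,\varepsilon_m)^\top>0$, run Algorithm 3.1 with*
$$w_i^0=\frac{c_i}{\varepsilon_i\,S_i'(K_i(\varepsilon_i))}.$$
*Let $T$ be the first $k$ with $v_k\le Q(F(y)+e)$. Then $T$ is almost surely finite and $Q(F(x^T))\le Q(F(y)+e)$. The expected cost of all evaluations made before $x^T$ is computed is at most*
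$$\sum_{i=1}^mc_i\big(K_i(\varepsilon_i)+1\big).$$

*Proof.* Write $K_i=K_i(\varepsilon_i)$, and let $N_i$ be the number of $k<T$ with $i_k=i$. The event $\{k<T\}$ is determined before $i_k$ is drawn, and on this event Lemma 4.1 applies with the vector $e$. By (4), the weights of the draws of $i$ sum to $w_i^0S_i(N_i)$. Summing over $k$ and using monotone convergence, we obtain
$$\mathbf E\sum_i\varepsilon_iw_i^0S_i(N_i)\le\sum_iw_i^0R_i=\sum_i\varepsilon_iw_i^0S_i(K_i).$$
In particular, $T<\infty$ almost surely.

By convexity of $S_i$ and the choice of $w_i^0$,
$$\varepsilon_iw_i^0\big(S_i(N_i)-S_i(K_i)\big)\ge c_i(N_i-K_i).$$
Hence $\mathbf E\sum_ic_iN_i\le\sum_ic_iK_i$. Step 1 adds one evaluation per objective, and (9) gives the bound on $Q(F(x^T))$. □

The individual counts can also be controlled, for all accuracies at once. Under Assumption 2.2, let
$$\zeta_i:=\Phi^*-\big(F_i(x^*)-F_i(x^0)\big)\ge0$$
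be the slack of objective $i$ at $x^*$.

**Theorem 4.4.** *Under Assumption 2.2, run Algorithm 3.1 with $Q=Q_0$ and $w_i^0=1$. Let $N_i^k$ count the draws of $i$ in the first $k$ iterations, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$(v_k-\Phi^*+\zeta_i)\,S_i(N_i^k)\le R/\delta\quad\text{for all $i$ and $k$.}$$

*Proof.* Put $e_i^k=v_k-\Phi^*+\zeta_i$. Then $Q_0(F(x^*)+e^k)=v_k$, so Lemma 4.1 gives $\mathbf E\sum_jW_je^j_{i_j}\le R$. By Markov's inequality, the sum is at most $R/\delta$ with probability at least $1-\delta$. By (9), $e_i^k$ is nonnegative and nonincreasing in $k$. The sum is therefore at least $e_i^kS_i(N_i^k)$ for every $i$ and $k$. □

On this event, an objective with $\mu_i>0$ is drawn at most
$$K_i(\varepsilon)+\frac{L_i}{\mu_i}\log\frac{R}{\delta R_i}$$
times before an $\varepsilon$-solution is found, however badly conditioned the other objectives are. An objective with positive slack is drawn only finitely often in the entire run.

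## 5 Lower bound analysis

Fix $\mu_i,L_i,R_i,c_i$. Let $\mathcal P$ be the class of problems, in all dimensions, that satisfy Assumptions 2.1 and 2.2.

A *method* knows these constants, as well as $C$, $x^0$, the $\omega_i$ and the $g_i$. It may use randomness and unlimited computation. A query $(i,x)$ with $x\in C\cap\Omega_i$ costs $c_i$ and returns $f_i(x)$ and $\nabla f_i(x)$. The method proposes one point of $C$ before the first query and one after each answer. Its cost is the total paid before its first successful proposal, and is infinite if there is none.

We first build a hard function for one objective. Fix $\theta\in[0,1)$, an integer $M\ge1$, numbers $\gamma>0$ and $\Lambda>1$, and a large parameter $A$. For $j=1,\dots,M$, put
$$q_j=\gamma(1-\theta)^{j-M-1},\qquad\bar q_j=q_1+\dots+q_j,\qquad d_j=\lceil e^{Aq_j}\rceil,\qquad\tau_j=\Lambda/d_j,$$
and let $\bar q_0=0$. Let $\Xi=\prod_{j=1}^M\{1,\dots,d_j\}$, whose elements we call words. Let $X$ be the unit simplex in $\mathbf R^\Xi$, with barycenter $\bar x$ and vertices $\mathbf e_\xi$. The reference function is the scaled entropy
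$$h(x)=\frac1A\sum_{\xi\in\Xi}x_\xi\log(|\Xi|x_\xi),\qquad x\ge0.$$

For a hidden word $a\in\Xi$, let $V_j$ be the set of words that agree with $a$ in the first $j$ symbols. Put $V_0=\Xi$ and $V_{M+1}=\emptyset$. Write $x(V)=\sum_{\xi\in V}x_\xi$ and $s_j(x)=x(V_j\setminus V_{j+1})$. Define
$$\varphi_j(s)=\begin{cases}0,&s\le\tau_j,\\ s\log(s/\tau_j)-s+\tau_j,&s>\tau_j,\end{cases}$$
which is convex and continuously differentiable. For a number $b\ge q_1$, let

$$f_a=\theta h+b\,s_0+\frac{1-\theta}A\sum_{j=1}^{M-1}\varphi_j(s_j).\tag{11}$$

For $1\le k\le M$, let $f_a^k$ be the same expression with the sum restricted to $j\le k-1$. It depends on $a$ only through $a_1,\dots,a_k$.

**Lemma 5.1.** *The following assertions hold, where $o(1)$ tends to zero as $A\to\infty$, uniformly in $x\in X$, $a$ and $b$.*

*(a) The functions $f_a-\theta h$ and $h-f_a$ are convex on $X$, and the Bregman distance of $h$ satisfies $B_h(x,\bar x)\le\bar q_M+o(1)$.*

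*(b) $f_a(x)-f_a(\mathbf e_a)\ge\gamma(1-x_a)-o(1)$.*

*(c) If $x>0$ and $x(V_j)<\tau_j$ for all $j\ge k$, then $f_a=f_a^k$ near $x$.*

*Proof.* (a) The first function is clearly convex. For the second, observe that
$$\sum_{\xi\in V_j\setminus V_{j+1}}x_\xi\log x_\xi-\varphi_j(s_j)=\sum_{\xi\in V_j\setminus V_{j+1}}x_\xi\log\frac{x_\xi}{s_j}+\big(s_j\log s_j-\varphi_j(s_j)\big).$$
The first term on the right is convex by the joint convexity of relative entropy. The second has the nondecreasing derivative $1+\log\min\{s_j,\tau_j\}$ with respect to $s_j$. Summing over these disjoint sets shows that $h-f_a$ is convex. Also,
$$B_h(x,\bar x)=h(x)\le A^{-1}\log|\Xi|=\bar q_M+o(1).$$

(b) The set $V_j$ has $|\Xi|/(d_1\cdots d_j)$ elements. By Jensen's inequality,
$$\sum_{\xi\in V_j\setminus V_{j+1}}x_\xi\log(|\Xi|x_\xi)\ge s_j\log(s_jd_1\cdots d_j)\ge A\bar q_js_j-1.$$
For $0\le s\le1$, we also have
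$$\varphi_j(s)\ge s\log(s/\tau_j)-s\ge Aq_js-\log\Lambda-1.$$
Hence
$$f_a(x)\ge q_1s_0+\sum_{j=1}^{M-1}\big(\theta\bar q_j+(1-\theta)q_j\big)s_j+\theta\bar q_Ms_M-o(1).$$
Since $q_{j+1}=(1-\theta)q_j$, we have $\theta\bar q_j+(1-\theta)q_j=q_1$ for $1\le j\le M$. The case $j=M$ gives $\theta\bar q_M=q_1-\gamma$. Using $\sum_js_j=1$ and $s_M=x_a$, we obtain
$$f_a(x)\ge q_1-\gamma x_a-o(1).$$
On the other hand, $f_a(\mathbf e_a)=\theta A^{-1}\log|\Xi|=q_1-\gamma+o(1)$.

(c) Since $s_j(x)\le x(V_j)<\tau_j$, the omitted terms vanish near $x$. □

Part (a) of the next theorem concerns $\varepsilon$-solutions. Part (b) concerns the weaker goal that is customary for descent methods.

**Theorem 5.1.** *Let $\varepsilon>0$, $\beta\ge1$ and $\eta\in(0,1)$, and suppose that $K_i(\beta\varepsilon)>1$ for all $i$. Consider either of the following cases.*

*(a) $\beta=1$, a proposal is successful if it is an $\varepsilon$-solution, and*
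$$H=\sum_ic_i\big(K_i(\varepsilon)-1\big).$$

*(b) $\beta>1$, a proposal $x$ is successful if $F(x)\le F(x^0)$ and $u_0(x)\le\varepsilon$, and*
$$H=\Big(1-\frac1\beta\Big)\sum_ic_iK_i(\beta\varepsilon)-\sum_ic_i.$$

*Then there is a finite family of problems in $\mathcal P$, all with the same known data, such that every method has expected cost at least $(1-\eta)H$ on one of them. In this family, each $\omega_i$ is a scaled entropy of its own block of variables.*

*Proof.* **Construction.** Let $M_i=\lceil K_i(\beta\varepsilon)\rceil-1\ge1$. By (4), we can choose $\gamma_i>\beta\varepsilon$ with $\gamma_iS_i(M_i)<R_i$. Choose an integer $N$ with $N\min_ic_i\ge\sum_ic_iM_i$, and put
$$\Lambda=\frac{2N+1}{\eta}\sum_iM_i.$$

For each $i$, take a copy of (11) with $\theta=\mu_i/L_i$, $M=M_i$, $\gamma=\gamma_i$ and hidden word $a^i$. Let $C$ be the product of the $m$ simplices and $x^0$ the tuple of their barycenters. Let $f_i$ and $L_i\omega_i$ be the functions $f_{a^i}$ and $h$ of the $i$th block, and let $g_i=0$.

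In block $i$ we have $\bar q_{M_i}=\gamma_iS_i(M_i)<R_i$. By Lemma 5.1(a) and compactness, these problems belong to $\mathcal P$ when $A$ is large. The difference
$$f_a(\bar x)-f_a(\mathbf e_a)=b(1-1/d_1)-\theta A^{-1}\log|\Xi|$$
does not depend on $a$ and grows without bound in $b$. Once $A$ is fixed, we choose $b$ in each block so that this difference equals a common number $D>0$.

Let $y$ be the tuple of the vertices $\mathbf e_{a^i}$, and put $G_i(x)=f_i(x)-f_i(y)$. Draw all hidden symbols independently and uniformly. Call objective $i$ *unfinished* while fewer than $M_i$ queries to it have been answered.

**One symbol per query.** We claim that the following holds with probability at least $1-\eta$. Each of the first $N+1$ proposals puts mass less than $\tau_{M_i}$ on the word $a^i$, for every $i$ that is unfinished at that time.

Fix $i$, the random choices of the method and the other hidden words. We omit the block index. Consider an auxiliary run that answers the $k$th query to objective $i$ with $f_a^k$ in place of $f_a$. The method may be defined arbitrarily on inconsistent answers. Stop this run when the $M$th query to objective $i$ is requested, or after proposal number $N+1$, whichever comes first.

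The run contains at most $2N+1$ points, counting both queries and proposals. Until the $j$th query to objective $i$ is answered, it depends on $a$ only through $a_1,\dots,a_{j-1}$. A point $x$ chosen in this period satisfies
$$\mathbf E\big[x(V_j)\mid a_1,\dots,a_{j-1}\big]\le1/d_j.$$
By Markov's inequality, $x(V_j)\ge\tau_j$ has conditional probability at most $1/\Lambda$. Hence, except with probability $(2N+1)M/\Lambda$, we have $x(V_j)<\tau_j$ for every $j$ and every point $x$ chosen before the $j$th answer for objective $i$.

In that case, Lemma 5.1(c) and induction show that the true run agrees with the auxiliary run until the latter stops. Taking $j=M$ and a union bound over $i$ proves the claim.

We now work on the event of the claim. A run that pays for more than $N$ queries costs at least $\sum_ic_iM_i\ge H$. So it suffices to consider the first $N+1$ proposals. Since $\tau_{M_i}\to0$ as $A\to\infty$, Lemma 5.1(b) shows that each of them satisfies

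$$G_i(x)\ge\gamma_i-o(1)\ \text{ for unfinished } i,\qquad G_i(x)\ge-o(1)\ \text{ for all } i.\tag{12}$$

**Case (a).** The point $y$ shows that $u_0(x^0)\ge D$. An $\varepsilon$-solution therefore has $G_i(x)\le\varepsilon$ for all $i$. For large $A$, (12) and $\gamma_i>\varepsilon$ imply that no objective is unfinished. The cost is then at least $\sum_ic_iM_i\ge H$.

**Case (b).** Let $\pi$ be the probability vector with $\pi_i$ proportional to $c_iK_i(\beta\varepsilon)$. Add a variable $t$ in the compact convex set
$$\{t\in\mathbf R^m:\ \pi^\top t=0,\ t\le D\mathbf 1\},$$
with initial value $0$, and set $g_i=t_i$. The problems remain in $\mathcal P$, and the proof of (12) is unchanged.

Let $(x,t)$ be a successful proposal. Then $G_i(x)+t_i\le D$ for all $i$. Put $\bar G=\pi^\top G(x)$. If $\bar G>0$, then $t'=t+G(x)-\bar G\mathbf 1$ is feasible and
$$F(y,t')=F(x,t)-\bar G\mathbf 1.$$
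Since $u_0(x,t)\le\varepsilon$, it follows that $\bar G\le\varepsilon$ in all cases.

Let $J$ be the set of unfinished objectives. By (12),
$$\varepsilon\ge\Big(\min_i\gamma_i\Big)\sum_{i\in J}\pi_i-o(1).$$
Since $\min_i\gamma_i>\beta\varepsilon$, we get $\sum_{i\in J}\pi_i\le1/\beta$ for large $A$. The cost is therefore at least
$$\sum_{i\notin J}c_i\big(K_i(\beta\varepsilon)-1\big)\ge H.$$

In both cases, the expected cost averaged over the hidden words is at least $(1-\eta)H$. The same bound then holds for some choice of these words. □

**Corollary 5.1.** *Let $\mathcal C(\varepsilon)$ be the infimum over all methods of the supremum over $\mathcal P$ of the expected cost of proposing an $\varepsilon$-solution. If $K_i(\varepsilon)>1$ for all $i$, then*
$$\Big|\,\mathcal C(\varepsilon)-\sum_{i=1}^mc_iK_i(\varepsilon)\Big|\le\sum_{i=1}^mc_i.$$

*Proof.* For the upper bound, apply Theorem 4.3 with $Q=Q_0$, $y=x^*$ and $\varepsilon_i=\varepsilon$. For the lower bound, let $\eta\to0$ in Theorem 5.1(a). □

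By (9) and Lemma 2.1, Algorithm 3.1 also reaches the goal of Theorem 5.1(b) within the same cost, and this goal is not much cheaper. The convexity of $S_i$ gives $K_i(2\varepsilon)\ge K_i(\varepsilon)/2$. So, when all $K_i(2\varepsilon)>1$, the choice $\beta=2$ yields the lower bound $\frac14\sum_ic_iK_i(\varepsilon)-\sum_ic_i$.

If all $\mu_i>0$, then $K_i(\beta\varepsilon)/K_i(\varepsilon)\to1$ as $\varepsilon\to0$, for every fixed $\beta$. Letting $\beta$ grow shows that the optimal cost for this goal is then $(1+o(1))\sum_ic_iK_i(\varepsilon)$ as well.

## 6 Conclusion

For convex composite objectives, each smooth relative to its own reference function, the dimension-free expected gradient complexity equals the sum of the single-objective bounds, up to one evaluation per objective. The direct Bregman descent method has no uniform rate in this setting. The optimal cost is attained by renewing one model per iteration, with probabilities taken from the multipliers of the subproblem.

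Several questions remain open. We do not know whether a deterministic method can attain the same cost, or whether the linear rate can be kept without knowing the $\mu_i$. Our lower bound uses different reference functions and a very large dimension, so a smaller cost may be possible with a common reference function or in moderate dimension. Non-convex objectives are not covered.
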